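# When can alignability be decided? A sharp boundary and a distribution-free test for high-dimensional single-cell data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two single-cell datasets are alignable when a rotation, a rescaling and a shift carry one cell distribution onto the other. The existing test of this hypothesis compares leading eigenvalues, and its theory covers only type I error. Here we determine when alignability can be decided, for proportional numbers of cells and genes and an arbitrary bounded low-dimensional signal in Gaussian noise. Each signal has a *resolved shape*, given by a finite-dimensional variational problem. Outside finitely many aspect ratios, a consistent test exists if and only if the two resolved shapes differ. One test attains this boundary for all signals, and its level is controlled in finite samples for every cell distribution. When the resolved shapes agree, the data laws are mutually contiguous, and we give an explicit ceiling on the power of any test. The resolved shape can contain directions far below the threshold of principal component analysis (PCA).

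## Introduction

Integration algorithms return an alignment whether or not their inputs share any structure. Ma, Sun, Donoho and Zou [1] therefore proposed testing alignability first. Their SMAI-test compares the spiked eigenvalues of two covariance matrices, and they proved that it has the correct asymptotic level in a model with independent features.

This leaves open which non-alignable datasets can be recognized. A ring and three clusters can have the same covariance, so eigenvalue limits do not separate them. Geometric tools such as Gromov–Wasserstein limit laws [2] concern fixed distributions in fixed dimension. Likelihood theory for spiked matrices [3–7] mainly compares a weak signal with pure noise. Alignability requires comparing two different signals, each of which may be partly recoverable.

Estimation is better understood. With a known latent distribution, the limiting mutual information has a variational formula [8–11], and posterior overlaps concentrate [12]. An unknown latent distribution can be estimated from supercritical principal components [13]. Dependence between latent coordinates can also expose directions that PCA misses [14, 15]. These results do not say whether an unrecoverable part of a signal can be detected in the presence of a recoverable part.

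We prove that it cannot be detected consistently, and that every other difference can. To our knowledge this is the first sharp characterization of when alignability is testable. The proofs use the formula of [11], the cavity method [16] and reverse hypercontractivity [17]. They also borrow from [18] the idea of deducing contiguity from the failure of recovery by truncating overlaps.

## Results

### Overview

Let $X,Y\in\mathbb R^{d\times n}$ be independent, each with i.i.d. columns (cells). The null hypothesis $H_0$ says that the cell distribution of $Y$ is the image of that of $X$ under a map $x\mapsto\beta Ox+\gamma$, with $\beta>0$ and $O$ orthogonal.

Power is studied as $n/d\to c\in(0,\infty)$ in the model
$$x_i=\mu+\sigma(Us_i+z_i),\qquad s_i\sim P,\quad z_i\sim N(0,I_d).\tag{1}$$
Here $U\in\mathbb R^{d\times r}$ is a frame, meaning that its columns are orthonormal. The latent law $P$ is a fixed centered distribution with compact support in $\mathbb R^r$, and $s_i$ is independent of $z_i$. The dataset $Y$ has its own $\mu,\sigma,U$ and a latent law $Q$. All of these are unknown. For $d>r$, $H_0$ holds exactly when $P\simeq Q$, that is, when the two laws agree up to a linear isometry.

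For $r\times r$ matrices $0\preceq q\prec I$, and $z\sim N(0,I_r)$, put
$$\psi_P(q)=\mathrm{KL}\big(\mathrm{Law}(q^{1/2}s+z)\,\|\,N(0,I_r)\big),$$
$$\Phi_{P,c}(q)=c\,\psi_P(q)+\tfrac12\operatorname{tr}q+\tfrac12\log\det(I-q).$$
This function has a largest maximizer in the semidefinite order (Lemma S3). Its range $V_c(P)$ is the *resolved subspace*. The projection of $P$ onto it is the *resolved shape* $P_c$.

The subspace grows with $c$, so it is locally constant except at $r$ or fewer values. We call all other values *regular*. At a regular $c$, non-alignability can be detected consistently if and only if $P_c\not\simeq Q_c$ (Methods, Theorems 1 and 2).

### The resolved shape goes beyond the principal components

Let $V^{\rm pc}$ be the span of the eigenvectors of $\operatorname{Cov}(s)$ whose eigenvalues exceed the PCA threshold $c^{-1/2}$. Let $s^{\rm pc}$ be the projection of $s$ onto it. Then $V_c(P)$ contains the span of the values of $\mathbb E[s\mid s^{\rm pc}]$. We call $P$ *anchored* when the two spaces are equal. Three examples show the possibilities (Supplementary Notes).

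- If $s$ is a function of $s^{\rm pc}$, then $P$ is anchored and fully resolved, however weak its other directions are. This covers cell types with distinct leading scores, and the case where all spikes are supercritical.
- Take four equally frequent types at $(\pm\sqrt{\theta_1},\pm\sqrt{\theta_2})$, with $c\theta_1^2>1>c\theta_2^2$. The resolved shape has only two types.
- Take two types with any fixed total variance. They are resolved if one is rare enough, even when $V^{\rm pc}=\{0\}$.

### One distribution-free test attains the boundary

The test asks whether a dataset has a projection of a prescribed shape. Most cells are used to propose directions, and the rest check the proposal. The question is repeated on heavily overlapping subsamples. The test rejects when one dataset always answers yes and the other always answers no. This rule controls the level without any model, while the large subsamples preserve the boundary. For anchored laws, a polynomial-time version suffices.

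### Unresolved differences cannot be detected reliably

Rotate the data so that the unresolved directions become a few genes. Deleting those genes leaves an exact sample from the resolved shape. We show that restoring them multiplies each relevant likelihood ratio by an asymptotically constant factor, once a small auxiliary observation has broken the symmetries. This identity forces contiguity in both directions and a Gaussian limit for the log-likelihood ratio.

## Discussion

The resolved shape is exactly what one can consistently compare between two datasets. Alignability of unresolved structure is an assumption that the data cannot certify.

The results have several limits. The power statements assume white Gaussian noise and fixed bounded latent laws, and they exclude the finitely many critical ratios. The general test takes exponential time, and the polynomial version can have large constants. The power ceiling is not claimed to be attained by a distribution-free test. Partial alignability is not treated.

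## Materials and Methods

### The test algorithm

A *probe* is specified by the following data, all rational:

- a fraction $\rho\in(0,1)$, tolerances $\varepsilon,\kappa>0$, and integers $\ell,p\ge1$;
- a finite list of trigonometric polynomial maps $f:\mathbb R^\ell\to\mathbb R^p$;
- finitely many frequencies $\omega\in\mathbb R^p$, with complex targets $\chi_\omega$;
- a proposal rule, which is either "spectral" or a finitely supported law $R$ on $\mathbb R^\ell$.

It acts on a sample as follows, and returns 0 if any step is undefined.

1. **Split and standardize.** Apply a Haar random rotation. Put a fraction $\rho$ of the cells in fold 0, and divide the rest evenly among folds 1, 2 and 3. In each fold, subtract the mean and divide by the root mean square entry. Then add one independent $N(0,I_d/n_j)$ vector to all $n_j$ cells of the fold.
2. **Propose.** From fold 0, form a law $\pi$ on $d\times\ell$ frames $G$. The spectral rule takes the point mass at the top $\ell$ left singular vectors. The other rule takes the Haar density proportional to $\prod_iw_R(G^\top x_i)$, where $w_R(y)=\int e^{s^\top y-|s|^2/2}R(ds)$.
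3. **Validate.** With $\operatorname{avg}_j$ the average over fold $j$, set
$$D_j=\operatorname{avg}_j\big[xf(G^\top x)^\top-G\nabla f(G^\top x)\big]\quad(j=1,2),\qquad \hat\chi_\omega=e^{|D_1\omega|^2/2}\operatorname{avg}_3e^{\mathrm i\omega^\top D_1^\top x}.$$
The frame $G$ *passes* if some listed $f$ gives $\|D_1^\top D_2-I\|_F\le\varepsilon$ and $\max_\omega|\hat\chi_\omega-\chi_\omega|\le\varepsilon$.
4. **Answer.** Return 1 if the passing frames have $\pi$-mass at least $e^{-\kappa d}$, and 0 otherwise.

Enumerate the probes by description length, and put
$$B_j=\big\lceil(2^{j+1}/\alpha)^{1/(1-\sqrt{\rho_j})}\big\rceil .$$
For each $j\le n$, run probe $j$ on $B_j$ independently drawn subsamples of each dataset, keeping every cell with probability $\rho_j$. **Reject** if some probe returns 1 on all subsamples of one dataset and 0 on all subsamples of the other.

The *fast version* uses only the spectral probes with $B_j\le n$. It runs in polynomial time.

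### Theoretical guarantee of the test

**Theorem 1.**

(a) For all $n,d$ and all cell distributions satisfying $H_0$, both versions reject with probability at most $\alpha$.

(b) In model (1), suppose that $c$ is regular for $P$ and $Q$, and that $P_c\not\simeq Q_c$. Then the test rejects with probability tending to one.

(c) If in addition $P$ and $Q$ are anchored, so does the fast version.

### Limits of all tests

Suppose that $P_c\simeq Q_c$. Choose coordinates $s=(a,b)$ in which the resolved part $a$ has the same law under $P$ and $Q$. The two largest maximizers then have the common form $q_0\oplus0$. Define
$$\Gamma_P=\mathbb E_P[bb^\top\mid q_0^{1/2}a+z],\qquad K(P,Q)=-\tfrac12\log\det\big(I-c\,\mathbb E[\Gamma_P\otimes\Gamma_Q]\big),$$
$$\Delta^2=K(P,P)+K(Q,Q)-2K(P,Q).\tag{2}$$
In $K$, both matrices are evaluated at the same observation $q_0^{1/2}a+z$.

**Theorem 2.** In model (1), let the frames be independent and Haar distributed. Suppose that $c$ is regular for $P$ and $Q$, and that $P_c\simeq Q_c$.

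(a) The laws of $X$ under $P$ and under $Q$ are mutually contiguous.

(b) Suppose a test rejects with probability at most $\alpha+o(1)$ under the alignable pair $(Q,Q)$. Then its power against $(P,Q)$ is at most
$$\mathsf N\big(\mathsf N^{-1}(\alpha)+\Delta\big)+o(1),$$
where $\mathsf N$ is the standard normal distribution function and $\Delta<\infty$.

The test in (b) may know $P,Q,\mu,\sigma$, and $Y$ may have any number of cells. For unequal sample sizes, the smaller dataset therefore sets the boundary. Comparing the four-type example with its two-type projection gives $\Delta^2=-\frac12\log(1-c\theta_2^2)$. If $\mathbb E[bb^\top\mid a]$ is the same under $P$ and $Q$, then $\Delta=0$, and no test has asymptotic power above its level.

## Supplementary Notes

### A.1 Posterior overlaps

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. Constants $C$ do not depend on $d$. An event is *overwhelming* if its complement has probability exponentially small in $d$.

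Take $\mu=0$, $\sigma=1$ and $U$ Haar, so that $X=US^\top+Z$. For $h\succeq0$, add the auxiliary observation
$$J=dUh+\sqrt d\,\tilde Zh^{1/2},$$
where $\tilde Z$ is an independent standard Gaussian matrix. Everything below holds along any sequence with $n/d\to c$, and also when $h$ is multiplied by a factor tending to one.

Up to the factor $e^{d\operatorname{tr}h/2}$, the density of $(X,J)$ relative to pure noise is
$$\mathcal Z_P(X,J)=\int\exp\big(\langle U',XS'+J\rangle-\tfrac12|S'|^2\big)\,dU'\,P^{\otimes n}(dS').$$
The normalized integrand is the posterior $\nu_P$, and primes denote independent draws from it. Given the data, the truth is distributed as one more draw (the Nishimori identity). Probabilities include the randomness of the draws.

For each $\varepsilon>0$, overwhelmingly,
$$|\log\mathcal Z_P-\mathbb E\log\mathcal Z_P|\le\varepsilon d.\tag{3}$$
Indeed, rotation invariance lets us fix $U$. Then $\log\mathcal Z_P$ is $C\sqrt d$-Lipschitz in the Gaussian variables and has bounded differences in the $s_i$.

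In the channel $y=qs+q^{1/2}z$, put $\hat s=\mathbb E[s\mid y]$, $m(q)=\mathbb E\hat s\hat s^\top$ and $\Theta=\operatorname{Cov}(s\mid y)$. The matrix I-MMSE identities [19] are
$$\nabla\psi_P=\tfrac12m,\qquad\nabla^2\psi_P[D,D]=\tfrac12\mathbb E\operatorname{tr}(\Theta D\Theta D).\tag{4}$$
They extend continuously to singular $q$. In particular, $\psi_P$ is convex and nondecreasing.

**Lemma S1** (from [11]). $d^{-1}\mathbb E\log\mathcal Z_P\to\frac12\operatorname{tr}h+F(c,h)$, where
$$F(c,h)=\max_q\big\{\Phi_{P,c}(q)+\tfrac12\langle h,q\rangle\big\}.$$

*Proof.* Theorem 1.1 of [11] concerns a signal with $N$ rows and squared norm $O(N)$, observed through a linear channel and a tensor channel. It assumes that the free energy concentrates locally uniformly, and that the free energy of the linear channel has a $C^1$ limit $\psi$. It gives the limit $\sup_{h''}\inf_{h'}\{\langle h'',h-h'\rangle+\psi(h')+t\mathsf H(h'')\}$ over semidefinite matrices, where $t\mathsf H$ describes the tensor channel.

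Apply it to $\operatorname{diag}(\sqrt dU,S)$, for which $\mathsf H$ is the inner product of the two diagonal blocks. Concentration follows from the argument for (3) and Lipschitz dependence on the square roots of the channel parameters. The matrix $\sqrt dU$ is within Wasserstein distance $O(1)$ of a Gaussian matrix, so the two have the same linear-channel limit [20]. In our normalization the formula is
$$\sup_{q,m}\inf_{h',k'}\Big\{\tfrac12\langle q,h-h'\rangle+\tfrac12\operatorname{tr}h'-\tfrac12\log\det(I+h')+\tfrac c2\langle m,q-k'\rangle+c\psi_P(k')\Big\}.$$
Optimizing over $h'$, and using convex duality in $(m,k')$, gives $F$. ∎

The next lemma is an exponential form of the concentration in [12]. It allows singular $h$.

**Lemma S2.** If $q$ is the only maximizer at $(c,h)$, then for each $\varepsilon>0$, overwhelmingly $|(U^\top U'-q)h|\le\varepsilon$.

*Proof.* For a small matrix $\delta$, set $h'=(I+\delta)^\top h(I+\delta)$ and $J'=dUh'+\sqrt d\tilde Zh^{1/2}(I+\delta)$. This is an auxiliary observation of strength $h'$, and
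$$J'-J-J\delta=dU\delta^\top h(I+\delta).$$
Cauchy–Schwarz gives
$$\nu_P\big(e^{\frac d2\langle U^\top U',\delta^\top h\rangle}\big)^2\le e^{Cd|\delta|^2}\,\frac{\mathcal Z_P(X,J')}{\mathcal Z_P(X,J)}\;\nu_P\big(e^{-\langle U',J\delta\rangle}\big).$$
By (3), Lemma S1 and uniqueness of $q$, the logarithm of the fraction is overwhelmingly at most $d\{\operatorname{tr}(h\delta)+\langle q,\delta^\top h\rangle+o(|\delta|)\}$.

By the Nishimori identity, the last factor has mean $\mathbb Ee^{-\langle U,J\delta\rangle}\le e^{-d\operatorname{tr}(h\delta)+Cd|\delta|^2}$. Markov's inequality now shows that, overwhelmingly,
$$\nu_P\big(e^{\frac d2\langle U^\top U'-q,\delta^\top h\rangle}\big)\le e^{d\,o(|\delta|)}.$$
Take for $\delta$ small positive and negative multiples of the matrix units, and apply Markov's inequality again. ∎

### A.2 Properties of the resolved subspace

For a random matrix $A\succeq0$, define
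$$[A]^2=\sup\{\mathbb E\operatorname{tr}(ADAD):D\succeq0,\ |D|=1\}.$$
This is convex in $A$ and decreases under conditional expectation. For any matrix $g$,
$$\mathbb E\operatorname{tr}(AgA'g^\top)\le[A][A']\,|g|^2.\tag{5}$$
To see this, use the singular value decomposition to write $g=uv^\top$ with $|uu^\top|=|vv^\top|=|g|$. Then apply Cauchy–Schwarz to $\mathbb E\langle u^\top Au,v^\top A'v\rangle$.

**Lemma S3.**

(i) There is a largest maximizer $q(c,h)$. It is nondecreasing in $c$ and $h$, and tends to $q(c,0)$ as $h\to0$.

(ii) With $\tilde\Theta=(I-q)^{1/2}\Theta(I-q)^{1/2}$, every maximizer satisfies
$$(I-q)^{-1}=I+h+c\,m(q),\qquad c[\tilde\Theta]^2\le1.\tag{6}$$

(iii) Write $s=(a,b)$ along $V=V_c(P)$ and $V^\perp$. Then $\mathbb E[b\mid a]=0$. The space $V$ lies in the span of the support of $P$, and contains $V^{\rm pc}$ and the values of $\mathbb E[s\mid s^{\rm pc}]$.

(iv) Let $c$ be regular and let $\Pi$ project onto $V$. There is $c_+>c$ such that the following holds for all small $t>0$ outside a countable set. The maximizer at $(c,t\Pi)$ is unique and has range $V$, and its matrix $\Gamma=\mathbb E[bb^\top\mid y]$ satisfies $c_+[\Gamma]^2\le1$.

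*Proof.* (i) We follow [11, Proposition 3.9]. The gradient of $d^{-1}\mathbb E\log\mathcal Z_P$ in $h$ is $\frac12(I+\mathbb EU^\top U')$. The matrix $\mathbb EU^\top U'$ is the second moment of a posterior mean, so it increases with $n$ and $h$.

Let $c'\ge c$, and let $h''\succ h$ be a differentiability point of the convex function $F(c',\cdot)$. The maximizer $q''$ there is unique, and equals $\lim\mathbb EU^\top U'$ by Lemma S2. For any maximizer $q$ at $(c,h)$ and any small $D\succeq0$,
$$\tfrac12\langle q,D\rangle\le F(c,h+D)-F(c,h)\le\tfrac12\langle q'',D\rangle.$$
Hence $q\preceq q''$. Given $h'\succeq h$, let $h''\to h'$ through such points. A limit point of $q''$ is a maximizer at $(c',h')$ that dominates all maximizers at $(c,h)$. This gives existence and monotonicity. The limit as $h\to0$ follows because limits of maximizers are maximizers.

(ii) By (4), the gradient of the objective is $A=\frac12\{I+h+cm-(I-q)^{-1}\}$. Optimality gives $A\preceq0$ and $\langle A,q\rangle=0$. The quadratic form of $A$ is nonnegative on $\ker q$, so $A=0$. The second derivative in the direction $(I-q)^{1/2}D(I-q)^{1/2}$ is therefore nonpositive for every $D\succeq0$. This is the inequality in (6).

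(iii) At $h=0$, equation (6) shows that $q$ and $m(q)$ have the same range. So $V$ lies in the span of the support, and $\mathbb E[b\mid y]=0$. Taking Fourier transforms in $y$ gives $\mathbb E[b\mid a]=0$.

Consequently $\operatorname{Cov}(s)$ and $\tilde\Theta$ are block diagonal, and the second block of $\tilde\Theta$ is $\Gamma$. Thus $c\|\operatorname{Cov}(b)\|^2\le c[\Gamma]^2\le1$. It follows that $V^{\rm pc}\subseteq V$, and then that $\mathbb E[b\mid s^{\rm pc}]=0$.

(iv) Choose $c_+>c$ with the same resolved subspace. Put $q_+=q(c_+,0)$ and $h_+=(c_+-c)m(q_+)$, which has range $V$. Convexity of $\psi_P$ gives
$$\Phi_{P,c}(q)+\tfrac12\langle h_+,q\rangle\le\Phi_{P,c_+}(q)+\text{constant},$$
with equality at $q_+$. Hence $q(c,h_+)=q_+$. For small $t$, part (i) gives $q(c,0)\preceq q(c,t\Pi)\preceq q_+$.

Where $F(c,t\Pi)$ is differentiable in $t$, all maximizers have the same trace, so they all equal the largest one. Finally, the channel at $q(c,t\Pi)$ is a degraded version of the channel at $q_+$. Its $\Gamma$ is a conditional expectation of the one at $q_+$, to which (6) applies. ∎

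**The examples.** The first follows from (iii).

In the second, sign symmetry makes the largest maximizer diagonal. Since $\mathbb E\tanh(u+\sqrt u z)\le u$ for $u\ge0$, equation (6) gives $q_{22}/(1-q_{22})\le c\theta_2^2q_{22}$. So $q_{22}=0$, while (iii) resolves the first axis.

In the third, let $\theta$ be the variance and $e$ the entropy of $P$. Then $\psi_P(q)\ge q\theta/2-e$. So $\max\Phi_{P,c}\ge\frac12\{c\theta-\log(1+c\theta)\}-ce$, which is positive for small $e$.

### A.3 Proof of Theorem 1

**Level.** Corollary 1.11 of [17] and the reverse Hölder inequality give the following. Let $X$ have independent columns, and let $X'$ keep each column with probability $\rho$ and resample it otherwise. For bounded $f,g\ge0$,
$$\mathbb Ef(X)g(X')\ge(\mathbb Ef^u)^{1/u}(\mathbb Eg^u)^{1/u},\qquad u=1-\sqrt\rho.\tag{7}$$
The statement for finite spaces extends to ours by approximation on finite partitions. We use it as in the agreement bounds of [17].

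The law of a probe's output is invariant under similarities. So under $H_0$ we may take $X$ and $Y$ identically distributed. Let $p(X)$ be the conditional probability of output 1 on a random subsample. Put $f=p^B$ and $g=(1-p)^B$. The probability of rejecting in a given order is $\mathbb Ef\,\mathbb Eg$.

Let $\phi$ be the output on the columns kept in passing from $X$ to $X'$. Then
$$\mathbb Ef(X)g(X')\le\mathbb E[f(X)(1-\phi)]+\mathbb E[g(X')\phi]\le2\max_{0\le v\le1}v^B(1-v)\le1/B.$$
Since $f,g\le1$, inequality (7) gives $\mathbb Ef\,\mathbb Eg\le B^{-u}$. Summing over probes and both orders proves (a).

**A separating shape.** Call a law a *projection* of $Q$ if it is the law of $M^\top s$, with $s\sim Q$ and $M^\top M=I$. Its potential is $q\mapsto\Phi_{Q,c}(MqM^\top)$.

Suppose that $P_c$ is a projection of $Q$ and $Q_c$ is a projection of $P$. Then $\max\Phi_{P,c}=\max\Phi_{Q,c}$. So the embedded maximizer of $P_c$ maximizes $\Phi_{Q,c}$, and the range of $M$ lies in $V_c(Q)$. By symmetry the two resolved subspaces have equal dimension, so $P_c\simeq Q_c$.

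Under the hypothesis of (b), we may therefore assume that $P_c$ is not a projection of $Q$. Put $V=V_c(P)$ and $p=\dim V$. By compactness there are finitely many rational frequencies and a rational $\varepsilon>0$ with the following property.

(∗) There is no $M$ such that $|M^\top M-I|\le2\varepsilon$ and $\mathbb E_Qe^{\mathrm i\omega^\top M^\top s}$ is within $2\varepsilon$ of the characteristic function of $P_c$ at all these frequencies.

Choose targets within $\varepsilon/4$ of that characteristic function. Choose $\rho$ so close to one that $V$ and $V^{\rm pc}$ are unchanged at $c'=\rho^2c$. Each $B_j$ is constant, so it suffices to build one probe that returns 1 under $P$ and 0 under $Q$ with probability tending to one. We condition on the fold sizes. Fold 0 has $(c'+o(1))d$ cells.

**Validation.** Replacing the noise mean of a fold by the added Gaussian vector produces an exact sample from (1) with $\mu=0$ and $\sigma=1$. The standardized fold differs from this *ideal* fold by $O_P(1)$ in operator norm. This is because the latent mean is $O_P(d^{-1/2})$ and the relative scale error is $O_P(d^{-1})$. The statistics of step 3 therefore change by $o_P(1)$, uniformly in $G$.

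Fix $G$ and consider ideal folds. Gaussian integration by parts gives $\mathbb ED_j=UM$, where
$$M=M_f(U^\top G),\qquad M_f(N)=\mathbb E[sf(N^\top s+z)^\top].$$
Overwhelmingly the folds have operator norm $O(\sqrt d)$, so $|D_j|\le C$. For a fixed unit vector $v$, the quantity $v^\top D_j$ is an average of independent, uniformly sub-Gaussian vectors.

Apply this first to $U^\top D_1$, and then, given $D_1$, to $D_1^\top D_2$. Apply Hoeffding's inequality to $\hat\chi_\omega$, whose conditional mean is $\mathbb E_se^{\mathrm i\omega^\top D_1^\top Us}$. For any finite list of maps we obtain a rational $\kappa>0$, independent of $G$, such that with probability at least $1-e^{-2\kappa d}$,
$$|D_1^\top D_2-M^\top M|\le\varepsilon/4,\qquad|\hat\chi_\omega-\mathbb Ee^{\mathrm i\omega^\top M^\top s}|\le\varepsilon/4\tag{8}$$
for all listed $f$ and $\omega$, under either latent law. We give the probe this $\kappa$.

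Given $U$, the proposal $\pi$ is independent of folds 1–3. So, with probability tending to one, the frames violating (8) have $\pi$-mass below $e^{-\kappa d}$. By (∗), the probe then returns 0 under $Q$, whatever its proposal rule.

**Proposals under $P$.** Fix $N$. As $f$ ranges over trigonometric polynomials, the columns of $M_f(N)$ range over the span of the values of $\mathbb E[s\mid N^\top s]$. Indeed, by Fourier uniqueness both spaces have the same orthogonal complement.

This span is $V$ when $N$ has range $V$. For anchored $P$, it is also $V$ when $N$ has range $V^{\rm pc}$. In either case, some rational $f$ makes $M_f$ as close as we wish to the inclusion matrix of $V$, throughout a neighborhood of $N$. Every frame satisfying (8) whose overlap $U^\top G$ lies in this neighborhood then passes. It remains to give such overlaps $\pi$-mass at least $2e^{-\kappa d}$.

For (b), take $\ell=r$ and $N=q(c',0)$. Fix $f$, its neighborhood $\mathcal N$, and then $\kappa$. For arbitrarily small $h\succ0$, Lemmas S2 and S3(i) give $\nu_P(U^\top U'\in\mathcal N)\to1$ on the ideal fold 0.

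Partition the support of $P$ into sets of diameter at most $\delta$. Form $R$ by rounding one point of each set to precision $\delta$, and its mass to relative precision $\delta$. Then $|\log w_R(y)-\log w_P(y)|\le C\delta(1+|y|)$. With probability tending to one, uniformly in $G$,
$$\sum_i|G^\top x_i|\le Cd,\qquad|\langle G,J\rangle|\le C|h|^{1/2}d.$$
So the log-densities of $\pi$ and of the frame marginal of $\nu_P$ differ by at most $C(\delta+|h|^{1/2})d+o_P(d)$. Small $\delta$ and $h$ give the required mass. This proves (b).

For (c), use the spectral rule with $\ell=\dim V^{\rm pc}$. After an $o_P(\sqrt d)$ perturbation that fixes the signal's singular values, Theorems 2.8 and 2.9 of [21] apply. They state that the top $\ell$ singular values exceed the noise edge by a positive multiple of $\sqrt d$, and that the next one converges to the edge on this scale. They also state that the top left singular vectors are asymptotically orthogonal to the subcritical signal directions. The spectral gap makes the perturbation harmless.

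The excess over the noise edge bounds $|U^\top v|$ below for unit $v$ in the span of $G$. Thus $U^\top G$ approaches a compact set of matrices with range exactly $V^{\rm pc}$. Finitely many neighborhoods cover this set, and we list their maps $f$. This proves (c). ∎

### A.4 Proof of Theorem 2

Let $b$ have dimension $k\ge1$, since otherwise $P\simeq Q$. Let $P_0$ be the common law of $(a,0)$. Fix $h=t\Pi$ as in Lemma S3(iv), for both $P$ and $Q$. Their objectives agree on matrices supported on $V$, so they have the same unique maximizer $q$. Until the last step, $\Gamma_R$ and $K$ are computed at this $q$.

Let $\mathcal E$ consist of $P_0$ and the rational mixtures of $P$ and $Q$. Every $R\in\mathcal E$ has the unique maximizer $q$. For $P_0$ this follows from (6), and for mixtures from convexity of relative entropy. The members of $\mathcal E$ share the same $\hat s$ and $m(q)$, and
$$\Theta_R=\operatorname{Cov}(a\mid y)\oplus\Gamma_R,\qquad c[\Gamma_R]^2<1.$$

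Write $\mathbb P_R$ for the law of $(X,J)$. Under $\mathbb P_R$, a draw from $\nu_R$ satisfies
$$U^\top U'\to q\ \text{ in probability},\qquad|(U^\top U'-q)\Pi|\le\varepsilon\ \text{ overwhelmingly}.\tag{9}$$
Lemma S2 and exchangeability give all blocks except $W^\top W'$, where $W$ denotes the last $k$ columns of $U$. For that block, $\mathbb E|W^\top W'|^2=\mathbb E|\mathbb E[WW^\top\mid X,J]|^2$ increases with $h$. Applying Lemma S2 at differentiability points $h''\succ h$ with $h''\to h$ shows that it tends to zero.

**Step 1: deleting $k$ genes.** Let the truth be $R\in\mathcal E$, and consider the posterior for a postulated law $T\in\mathcal E$. Likelihoods are rotation invariant, so we may take $W$ to be the last $k$ coordinate vectors. Write
$$X=\binom{X_-}{\xi},\qquad J=\binom{J_-}{\eta}.$$
Whatever $R$ is, $(X_-,J_-)$ has the law $\mathbb P_0^-$ of the $P_0$ model in dimension $d-k$. A superscript minus refers to these reduced data, and reduced frames are padded with zero rows.

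Let $\mathcal F=\sigma(U,(a_i),X_-,J_-)$. Given $\mathcal F$, the columns $\xi_i$ are independent and centered. Each is $b_i$ plus standard Gaussian noise, and has covariance
$$A_i=I+\mathbb E_R[bb^\top\mid a_i].$$

A Haar frame can be written
$$U'=\binom{U_-(I-H^\top H)^{1/2}}{H},$$
with $U_-$ Haar and independent of $H\in\mathbb R^{k\times r}$. The density of $g=\sqrt dH$ is proportional to $\det(I-g^\top g/d)^{(d-k-r-1)/2}$. It converges to the standard Gaussian density and is at most $Ce^{-(1-o(1))|g|^2/2}$.

Put $\mathcal A=U_-^\top(X_-S'+J_-)/d$. Then
$$\mathcal R_T:=\frac{\mathcal Z_T}{\mathcal Z_T^-}=\nu_T^-\big(\mathbb E_He^{\mathcal H}\big),\qquad\mathcal H=\langle H,\xi S'+\eta\rangle+d\big\langle(I-H^\top H)^{1/2}-I,\mathcal A\big\rangle,$$
and $\nu_T$ has density $e^{\mathcal H}/\mathcal R_T$ relative to $\nu_T^-\otimes\mathrm{Law}(H)$.

Overwhelmingly $\|X\|\le C\sqrt d$ and $|J|\le Cd$. On this event $|\mathcal H|\le Cd|H|$. Also $\mathbb E_H\mathcal H\ge-C$, because $\mathbb EH=0$ and $\mathbb E|H|^2=kr/d$. Jensen's inequality gives
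$$\mathcal R_T\ge e^{-C}.\tag{10}$$

Under $\nu_T$ we have $H=W^\top U'\to0$. Indeed, computing before the rotation,
$$\mathbb E|H|^2=\mathbb E\big\langle\mathbb E[WW^\top\mid X,J],\,\nu_T(U'U'^\top)\big\rangle\to0$$
by (9). Since $\mathcal R_T\,\nu_T(|H|\le\varepsilon)\le e^{C\varepsilon d}$, it follows that $\log\mathcal R_T=o_P(d)$.

In Steps 2–4 we assume that $\mathbb P_R$ is contiguous to $\mathbb P_T$. This is automatic when $T=R$.

**Step 2: the posteriors have a common mean.** Put $\hat U=\nu_0^-(U')$. Its last $k$ columns vanish by sign symmetry. By (9) for the reduced model, $U^\top\hat U\to q$ and $\hat U^\top\hat U\to q$.

Call a posterior $\nu$ *centered* if $|\nu(U')-\hat U|\to0$ and two draws satisfy $U'^\top U''\to q$, both in probability. Thus $\nu_0^-$ is centered. We claim that $\nu_T$ is centered and that
$$|\nu_T^-(U')\Pi-\hat U|\to0.\tag{11}$$

By (9), the Nishimori identity and contiguity, with probability tending to one the $\nu_T^{\otimes2}$-mass of $\{|(U'^\top U''-q)\Pi|>\varepsilon\}$ is exponentially small. Let
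$$\tilde\nu=\nu_T^-\otimes\mathrm{Law}\big(H\,\big|\,|H|\le1/d\big).$$
Step 1 gives $\tilde\nu\le d^C\mathcal R_T\nu_T=e^{o_P(d)}\nu_T$. So the same overlap limit holds when either or both draws come from $\tilde\nu$. Expanding the square yields
$$|(\nu_T(U')-\nu_T^-(U'))\Pi|\to0.\tag{12}$$

First take the truth equal to $T$. By (9) and (12), the mean squared error of $\nu_T^-(U')\Pi$ as an estimator of $U\Pi$ tends to $\operatorname{tr}(\Pi-q)$. This is also the limiting error of $\hat U$, which is the Bayes estimator from $(X_-,J_-)$. Pythagoras' identity gives (11).

Statement (11) involves only $(X_-,J_-)$, so it holds for every truth $R$. Finally, (9) and contiguity give $U'^\top U''\to q$ under $\nu_T$. Hence the last $k$ columns of its mean tend to zero, and (11) and (12) prove the claim.

**Step 3: averages over cells.** For a centered posterior, the covariance matrix of $\operatorname{vec}U'$ has squared Frobenius norm at most $\operatorname{Var}\langle U',U''\rangle$, which tends to zero. Hence $U^\top U'\to q$ and $\hat U^\top U'\to q$ as well.

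Remove cells 1 and 2, and apply Step 2 to the remaining cells. For $v_1,v_2$ in the support of the postulated law, set
$$e(U')=\prod_{i=1}^2\exp\big(x_i^\top U'v_i-\tfrac12|U'v_i|^2\big).$$
Integrating over the noise in these two cells gives
$$\mathbb E_z\,e(U')e(U'')=\exp\sum_{i=1}^2\big\{s_i^\top U^\top(U'+U'')v_i+v_i^\top U'^\top U''v_i\big\}.$$
The same formula holds with $\hat U$ in place of either frame, and every overlap appearing in it tends to $q$. Therefore $\nu(e(U'))-e(\hat U)\to0$ in $L^2$, uniformly in $v_1,v_2$.

Now restore the two cells. The quantity $\nu(e(U'))$ is the unnormalized posterior density of $(s_1',s_2')$ relative to their prior. Their posterior is thus within $o_P(1)$, in total variation, of the product of the channel posteriors at $y_i=\hat U^\top x_i$. The pairs $(a_i,y_i)$, $i=1,2$, converge in law to independent copies of $(a,y)$.

The same $y_i$ serve for every centered posterior, including $\nu_0^-$. Put $\hat s_i=\nu_0^-(s_i')$, which is $\mathcal F$-measurable, and $\dot s_i'=s_i'-\hat s_i$. Exchangeability of the cells and Chebyshev's inequality give
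$$\frac1n\sum_iA_i\otimes\dot s_i'\dot s_i'^\top\to\mathbb E[(I+\Gamma_R)\otimes\Theta_T],\qquad\frac1n\sum_iA_i\otimes\dot s_i'\dot s_i''^\top\to0.\tag{13}$$
This holds under $\nu_T$. It also holds under $\nu_T^-$ once that posterior is known to be centered.

Under $\mathbb P_T$, the truth satisfies $U^\top(XS+J)/d\to c\Sigma_T+h$, where $\Sigma_T=\operatorname{Cov}_T(s)$. The Nishimori identity, contiguity and $H\to0$ then give
$$\mathcal A\to c\Sigma_T+h\quad\text{under }\nu_T.\tag{14}$$

**Step 4: integrating over the deleted genes.** Let $\mathcal G_\varepsilon$ be the set of $(U_-,S')$ on which (14) and the first limit in (13) hold within $\varepsilon$. This set is $\mathcal F$-measurable, and $\nu_T(\mathcal G_\varepsilon,\,|H|\le\varepsilon)\to1$.

Let $\hat S$ have rows $\hat s_i^\top$, and write
$$\mathcal H=\langle g,\zeta\rangle+\mathcal H',\qquad\zeta=(\xi\hat S+\eta)/\sqrt d.$$
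The matrix $\zeta$ has bounded second moment, does not depend on $T$, and vanishes in its last $k$ columns. Given $\mathcal F$, the only random part of $\mathcal H'$ is $\sum_i\xi_i^\top H\dot s_i'$.

Since $b_i$ is bounded, $\log\mathbb E[e^{\xi_i^\top v}\mid\mathcal F]=\frac12v^\top A_iv+O(|v|^3)$. On $\mathcal G_\varepsilon$, for $|H|\le\varepsilon$, we obtain
$$\log\mathbb E[e^{\mathcal H'}\mid\mathcal F]=\tfrac c2\mathbb E\operatorname{tr}\big((I+\Gamma_R)g\Theta_Tg^\top\big)-\tfrac12\operatorname{tr}\big(g(c\Sigma_T+h)g^\top\big)+O(\varepsilon|g|^2).$$
By (6) and the identity $\Sigma_T-\mathbb E\Theta_T=m(q)$, this becomes
$$\log\mathbb E[e^{\mathcal H'}\mid\mathcal F]=\tfrac12|g|^2-\tfrac12\mathcal B(g)+O(\varepsilon|g|^2),\tag{15}$$
where
$$\mathcal B(g)=\operatorname{tr}\big(g(I-q)^{-1}g^\top\big)-c\,\mathbb E\operatorname{tr}(\Gamma_Rg\Theta_Tg^\top).$$

The form $\mathcal B$ is positive definite. Indeed, with $\tilde g=g(I-q)^{-1/2}$, inequality (5) gives $\mathcal B(g)\ge(1-c[\Gamma_R][\tilde\Theta_T])|\tilde g|^2$. The coefficient is positive because $c[\Gamma_R]^2<1$ and $c[\tilde\Theta_T]^2\le1$.

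Fix a small $\varepsilon$. By Fubini's theorem, (15) and the bound on the density of $g$, there is $\beta>0$ such that
$$\mathbb E\Big[\mathcal R_T\,\nu_T\big(\mathcal G_\varepsilon,\,|H|\le\varepsilon,\,|g|\ge L\big);\ |\zeta|\le L'\Big]\le C\int_{|g|\ge L}e^{L'|g|-\beta|g|^2}dg.$$
Taking $L=0$ shows that $\mathcal R_T=O_P(1)$. Taking $L$ large and using (10) shows that $g$ is tight under $\nu_T$.

**Step 5: mutual contiguity.** Take $T=R$, so that Steps 2–4 need no assumption. The likelihood ratio $\Lambda_R=\mathcal Z_R/\mathcal Z_0$ satisfies
$$\Lambda_R=\Lambda_R^-\,\mathcal R_R/\mathcal R_0,\qquad\mathcal R_R/\mathcal R_0=O_P(1)\quad\text{under }\mathbb P_R.$$
The reduced data follow $\mathbb P_0^-$, so $\mathbb E\Lambda_R^-=1$. Thus $\Lambda_R$ is tight under $\mathbb P_R$, and $\mathbb P_R$ is contiguous to $\mathbb P_0$.

Also $\mathbb E_R[1/\Lambda_R]=1$. The same identity shows that $1/\Lambda_R^-$ is tight under $\mathbb P_0^-$, so $\mathbb P_0^-$ is contiguous to $\mathbb P_R^-$. Starting in dimension $d+k$ gives this second conclusion in dimension $d$.

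All the laws $\mathbb P_R$, $R\in\mathcal E$, are therefore mutually contiguous. Discarding $J$ proves (a).

**Step 6: the deleted genes contribute a constant.** Steps 2–4 now apply to all pairs $R,T$. Contiguity in the reduced model and (11) show that $\nu_T^-$ is centered and satisfies (14). Let $\varepsilon\to0$ so slowly that $\mathcal G_\varepsilon$ has mass tending to one under both $\nu_T$ and $\nu_T^-$.

Fix $g$, and put $\Xi(g)=\nu_T^-(1_{\mathcal G_\varepsilon}e^{\mathcal H'})$. By (15), its conditional mean given $\mathcal F$ tends to $e^{|g|^2/2-\mathcal B(g)/2}$. In its conditional second moment, the cross term in the exponent is
$$d^{-1}\sum_i(g\dot s_i')^\top A_i(g\dot s_i'').$$
This is bounded and tends to zero by (13). So $\Xi(g)$ converges in $L^2$, with second moments bounded on bounded sets of $g$.

Integrate over $|g|\le L$, and then let $L\to\infty$ using the tightness from Step 4. We get
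$$\mathcal R_T=(2\pi)^{-kr/2}\int e^{\langle g,\zeta\rangle-\mathcal B(g)/2}\,dg+o_P(1).$$
Split the columns as $g=(g_a,g_b)$. The integral factorizes, and the $g_a$ factor does not depend on $T$. The $g_b$ factor has no linear term, and its quadratic form is $|g_b|^2-c\,\mathbb E\operatorname{tr}(\Gamma_Rg_b\Gamma_Tg_b^\top)$. Consequently
$$\log\Lambda_T=\log\Lambda_T^-+K(R,T)+o_P(1)\quad\text{under }\mathbb P_R.\tag{16}$$

**Step 7: the Gaussian limit.** By contiguity, every subsequence has a further subsequence along which $(\log\Lambda_T^-)_{T\in\mathcal E}$ converges in law to a real-valued process $\lambda$. By (16), under $\mathbb P_R$ the full log-likelihood ratios converge to $\lambda+K_R$, where $K_R=K(R,\cdot)$. Since $K_{P_0}=0$, Le Cam's third lemma gives
$$\mathbb E[f(\lambda)e^{\lambda_R}]=\mathbb Ef(\lambda+K_R)$$
for all measurable $f\ge0$.

Put $\bar\lambda_R=\lambda_R+\frac12K(R,R)$. For $R,T\in\mathcal E$, let $D=\bar\lambda_T-\bar\lambda_R$ and $v=K(R,R)+K(T,T)-2K(R,T)$. Applying the last identity for $T$, and its inverse for $R$, gives
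$$\mathbb E[f(\lambda)e^{\pm D}]=e^{v/2}\,\mathbb Ef\big(\lambda\pm(K_T-K_R)\big).\tag{17}$$

Let $R,T$ be consecutive points in a division of the segment from $P$ to $Q$ into $N$ equal parts. The kernel $K$ is smooth and symmetric on this segment, so $v=O(N^{-2})$. By (17),
$$\mathbb E|e^D-1-D|\le\mathbb E(e^D+e^{-D}-2)=O(N^{-2}).$$
Put $\Upsilon=\bar\lambda_Q-\bar\lambda_P$ and $u(R)=K(R,Q)-K(R,P)$. For bounded $f$ with two bounded derivatives, (17) now yields
$$\mathbb E[f(\Upsilon)D]=\{u(T)-u(R)\}\,\mathbb Ef'(\Upsilon)+O(N^{-2}).$$

Sum over the $N$ parts and let $N\to\infty$. This gives $\mathbb E[\Upsilon f(\Upsilon)]=\Delta_t^2\,\mathbb Ef'(\Upsilon)$, where $\Delta_t$ is (2) computed at $q(c,t\Pi)$. By Stein's characterization, $\Upsilon\sim N(0,\Delta_t^2)$. Then (16) shows that
$$\log\frac{d\mathbb P_P}{d\mathbb P_Q}\Rightarrow N\big(-\tfrac12\Delta_t^2,\ \Delta_t^2\big)\quad\text{under }\mathbb P_Q.$$

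The dataset $Y$ is independent of $(X,J)$ and has the same law under $(Q,Q)$ and $(P,Q)$. The Neyman–Pearson lemma therefore bounds the limiting power by $\mathsf N(\mathsf N^{-1}(\alpha)+\Delta_t)$, even for tests that observe $J$.

Finally, let $t\to0$. By Lemma S3(i), $q(c,t\Pi)\to q(c,0)$, and $\mathbb E[\Gamma_R\otimes\Gamma_T]$ is continuous in $q$. By (5) and Lemma S3(iv), its norm stays at most $1/c_+$. Hence $\Delta_t\to\Delta<\infty$, which proves (b). ∎
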